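# Sharp Existence Thresholds for Lipschitz Systems of Vector Equilibrium Problems on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the $(S)_+$-condition of Fang, Huang and Kim can be relaxed for systems of vector equilibrium problems that are indexed by a tree and have uniformly bounded feasible sets and Lipschitz responses. Suppose that each problem depends on its $b\geqslant2$ children, with constant $a$ for each child. For strongly monotone variational inequalities, the $(S)_+$-condition is guaranteed exactly when $ba<1$. We prove that all such systems in $\ell_p$, $1<p<\infty$, are solvable exactly when $ba^p<1$. The criterion extends to locally finite weighted trees whose path weights tend to zero. We also find the threshold for two-way interaction on regular trees, leaving only its endpoint undecided.

**Mathematics Subject Classification (2020).** 49J40, 47H10, 46B20.

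**Key words:** $(S)_+$-conditions, Branching number, Systems of variational inequalities, Systems of vector equilibrium problems

## 1. Introduction

Systems of equilibrium problems include Nash games and systems of variational inequalities. In 2000, Ansari et al. [1] obtained existence results for vector systems from a maximal element theorem. Kassay et al. [2] treated finite systems of variational inequalities by the Kakutani–Fan–Glicksberg theorem. In [3], Fang et al. proved existence for an arbitrary index set in reflexive Banach spaces, under an $(S)_+$-condition on the whole family of mappings. For infinitely many problems, this condition restricts how strongly a problem can be influenced by distant ones. We ask how much of that restriction is needed.

When the responses are Lipschitz, the usual tool is a contraction condition of the kind introduced by Dobrushin [4]; see Neuman and Tuschmann [5] for a recent application to games on sparse graphs. Fixed point theorems for nonexpansive mappings are also available, in product spaces [6] and, according to a recent preprint, in all reflexive spaces [7]. These results do not cover matrices of Lipschitz constants whose row sums all equal some $\lambda>1$. The response mapping may then multiply a constant perturbation by $\lambda$, so it need not be nonexpansive in any norm. As for necessity, Ernst and Théra [8] showed that a single linear variational inequality in Hilbert space is solvable on all bounded closed convex sets only if its operator is pseudomonotone.

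We show that on trees existence persists well beyond the contraction range, up to a threshold that depends on the space. For an interaction constant $a$ and $b\geqslant2$, the thresholds for $a$ are as follows, where $s=\min\{p,2\}$.

| Each problem depends on | Contraction and $(S)_+$ (Section 3) | Existence in $\ell_2$ | Existence in $\ell_p$ |
|---|---|---|---|
| its $b$ children | $1/b$ | $1/\sqrt b$ | $b^{-1/p}$ |
| its $b+1$ neighbors | $1/(b+1)$ | $1/(2\sqrt b)$ | $1/(b^{1/s}+b^{1-1/s})$ |

Thus the threshold can be raised in every $\ell_p$ with $1<p<\infty$. Letting $p\to1$ shows that it cannot be raised for all reflexive spaces at once.

The existence proof combines a concentration argument of Kalton and Randrianarivony [9] with a transfinite elimination of responses. Concentration was used earlier by Azrieli and Shmaya [10] to obtain approximate equilibria of finite games. The counterexamples use flows on trees, as in Lyons [11], and develop the idea of Kakutani's fixed point free mapping [12]. The Hilbert space condition $ba^2<1$ has the form of the Kesten–Stigum bound for broadcasting on trees (see [13]), although our problems are deterministic.

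Section 2 formulates the problems, and Section 3 finds the range of the $(S)_+$-condition. The existence theorem is proved in Section 4. Section 5 contains the matching counterexamples.

## 2. Preliminaries and Formulations

Let $I$ be countable. For $i\in I$, let $K_i$ be a nonempty closed convex subset of a real Banach space $X_i$. Let $C_i$ be a pointed closed convex cone with nonempty interior in a nonzero real Banach space $Y_i$. We always assume that
$$D=\sup_i\operatorname{diam}K_i<\infty .$$
Put $K=\prod_iK_i$ and $K_{\bar i}=\prod_{j\ne i}K_j$. Convergence in $K$ is coordinatewise. Given $F_i:K_{\bar i}\times K_i\times K_i\to Y_i$, the problem of [3] is to find $x\in K$ with
$$\text{(SVEP)}\qquad F_i(x_{\bar i},x_i,y_i)\notin-\operatorname{int}C_i,\quad\forall y_i\in K_i,\ \forall i\in I.$$

An *interaction matrix* is a nonnegative matrix $A=(a_{ij})_{i,j\in I}$ with zero diagonal and finitely many nonzero entries in each row. Put $G=\sum_{n\geqslant0}A^n$. Then $G_{ij}\in[0,\infty]$ is the total weight of the walks from $i$ to $j$, where the weight of a walk is the product of the entries of $A$ along it.

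DEFINITION 2.1. A mapping $f=(f_i):K\to K$ is *$A$-Lipschitz* if
$$\|f_i(x)-f_i(x')\|\leqslant\sum_ja_{ij}\|x_j-x_j'\|,\quad\forall x,x'\in K,\ \forall i\in I.$$
(SVEP) is *of type $A$* if some $A$-Lipschitz mapping $f$ satisfies
$$F_i(x_{\bar i},f_i(x),y_i)\notin-\operatorname{int}C_i,\quad\forall x\in K,\ \forall y_i\in K_i,\ \forall i\in I.$$
The matrix $A$ is *solvable in $X$* if every system of type $A$ with all $X_i=X$ has a solution.

Every fixed point of $f$ solves (SVEP).

**Special Cases:**

(1) Any $A$-Lipschitz mapping $f$ defines the scalar system
$$F_i(x_{\bar i},x_i,y_i)=\|y_i-f_i(x)\|-\|x_i-f_i(x)\|. \tag{2.1}$$
It is of type $A$, and its solutions are exactly the fixed points of $f$. Multiplying $F_i$ by a point of $\operatorname{int}C_i$ gives an equivalent system for any prescribed cones.

(2) Let the $X_i$ be reflexive and $F_i=\langle T_i(x),y_i-x_i\rangle$, with $T_i:K\to L(X_i,Y_i)$ continuous. Suppose that there are nonzero $\xi_i\in Y_i^*$, nonnegative on $C_i$, such that for all $x,x'\in K$,
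$$\xi_i\big(\langle T_i(x)-T_i(x'),x_i-x_i'\rangle\big)\geqslant\|x_i-x_i'\|\Big(\|x_i-x_i'\|-\sum_ja_{ij}\|x_j-x_j'\|\Big). \tag{2.2}$$
For fixed $x_{\bar i}$, the variational inequality for $\xi_i\circ T_i$ is strongly monotone and has a unique solution $f_i(x)$. Adding two such inequalities shows that $f$ is $A$-Lipschitz. Since $\xi_i<0$ on $-\operatorname{int}C_i$, the system is of type $A$.

(3) In Hilbert spaces, $T_i(x)=x_i-f_i(x)$ satisfies (2.2) for every $A$-Lipschitz $f$. The solutions are again the fixed points of $f$.

Now let $I$ be a locally finite tree with root $o$. We write $|i|$ for the depth of $i$, $i^-$ for its parent and $\operatorname{ch}(i)$ for its set of children. The subtree $I_i$ consists of $i$ and its descendants. A *cut below $i$* is a finite set $\Pi\subset I_i\setminus\{i\}$ that meets every infinite descending path from $i$, and in which no vertex descends from another. By König's lemma, the *block* $I_i\setminus\bigcup_{j\in\Pi}I_j$ is finite.

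DEFINITION 2.2. $A$ is a *tree matrix* if $a_{ij}=0$ unless $i$ and $j$ are adjacent. It is *downward* if $a_{ij}>0$ exactly when $j\in\operatorname{ch}(i)$. For downward $A$, let $w_j=G_{oj}$ be the weight of the path from $o$ to $j$, and put
$$\mu_p(A)=\inf\Big\{\sum_{j\in\Pi}w_j^p:\ \Pi\text{ is a cut below }o\Big\}.$$

This is a $p$-dimensional Hausdorff content of the boundary of the tree. The next lemma is the standard max-flow min-cut argument (cf. [11]).

LEMMA 2.1. *Let $A$ be downward and $p\geqslant1$.*

(i) *If $\mu_p(A)=0$, then for every $i$ the infimum of $\sum_{j\in\Pi}G_{ij}^p$ over the cuts $\Pi$ below $i$ is zero.*

(ii) *If $\mu_p(A)>0$, there are numbers $0\leqslant\theta_i\leqslant w_i^p$ with $\theta_o>0$ and $\theta_i=\sum_{j\in\operatorname{ch}(i)}\theta_j$ for all $i$.*

*Proof.* (i) A cut below $o$ with sufficiently small sum avoids the path from $o$ to $i$. Its intersection with $I_i$ is then a cut below $i$, on which $G_{ij}=w_j/w_i$.

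(ii) Let $m_i$ be the smaller of $w_i^p$ and the infimum of $\sum_{j\in\Pi}w_j^p$ over the cuts below $i$. Then $m_o>0$ and $m_i=\min\{w_i^p,\sum_{j\in\operatorname{ch}(i)}m_j\}$. Put $\theta_o=m_o$, and recursively divide $\theta_i$ among the children $j$ of $i$ in proportion to $m_j$. By induction, $\theta_j\leqslant m_j$. □

DEFINITION 2.3. Let $1<p<\infty$. A space $X$ has *property $(U_p)$* if it is reflexive and there is $c>0$ such that
$$\limsup_\alpha\|x+u_\alpha\|^p\leqslant\|x\|^p+c^p\limsup_\alpha\|u_\alpha\|^p$$
for all $x\in X$ and all bounded weakly null nets $\{u_\alpha\}$. If $X$ also contains $\ell_p$ isometrically, we say that $X$ has *exponent $p$*.

EXAMPLE 2.1. The space $\ell_p$ has exponent $p$, and infinite-dimensional Hilbert spaces have exponent $2$, in both cases with $c=1$. For $1<r<\infty$, the space $L_r[0,1]$ has exponent $p=\min\{r,2\}$. Indeed, it contains $\ell_r$ and $\ell_2$ isometrically, and it satisfies $\|x+u\|^p\leqslant\|x\|^p+p\langle J_px,u\rangle+c^p\|u\|^p$, where $J_p$ is the duality mapping [14].

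## 3. $(S)_+$-Conditions

We need only the scalar form of the condition in [3].

DEFINITION 3.1. [3]. A family of real functions $\{F_i\}_{i\in I}$ is of *class $(S)_+$* if a net $\{x^\alpha\}\subset K$ with weak limit $x$ converges strongly whenever $\liminf_\alpha F_i(x_{\bar i}^\alpha,x_i^\alpha,x_i)\geqslant0$ for all $i$.

Corollary 4.1 of [3] gives a solution in reflexive spaces under this condition and the following further hypotheses: each $F_i$ is nonnegative for $y_i=x_i$, quasiconcave in $x_i$, continuous in $x$, and 0-diagonally convex and upper semicontinuous in $(x_i,y_i)$.

Consider the contraction condition
$$\text{(C)}\qquad\text{the only bounded vector }r\geqslant0\text{ with }r\leqslant Ar\text{ is }r=0.$$

PROPOSITION 3.1. *Let $A$ be an interaction matrix.*

(i) *All scalar systems satisfying (2.2) are of class $(S)_+$ if and only if* (C) *holds.*

(ii) *If* (C) *holds, then $A$ is solvable in every Banach space.*

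(iii) *If $A$ is downward, then* (C) *holds if and only if $\mu_1(A)=0$.*

*Proof.* (i) For a net as in Definition 3.1, put $r_i=\limsup\|x_i^\alpha-x_i\|$. Since $\langle T_i(x),x_i^\alpha-x_i\rangle\to0$, (2.2) gives $r_i(r_i-(Ar)_i)\leqslant0$. Thus $r\leqslant Ar$, and (C) gives $r=0$.

Conversely, let $r$ violate (C). Take $T_i(x)=x_i-\sum_ja_{ij}x_j$ on the balls of radii $r_i$ in $\ell_2$. The sequence $x^n=(r_ie_n)_{i\in I}$ violates Definition 3.1.

(ii) Let $r_i^n$ be the diameter of the $i$th projection of $f^n(K)$. Then $r^{n+1}\leqslant r^n$ and $r^{n+1}\leqslant Ar^n$, so $r^n\to0$ by (C). The iterates of $f$ therefore converge to a fixed point.

(iii) If $r\leqslant Ar$, then $r_i\leqslant\sum_{j\in\Pi}G_{ij}r_j$ for every cut $\Pi$ below $i$. Hence $\mu_1(A)=0$ implies (C), by Lemma 2.1(i). If $\mu_1(A)>0$, then $r_i=\theta_i/w_i$ violates (C), with $\theta$ from Lemma 2.1(ii). □

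*Remark 3.1.* The functions (2.1) are continuous, concave in $x_i$, convex in $y_i$ and zero for $y_i=x_i$. They therefore satisfy all the further hypotheses listed above.

If $A$ is downward and the spaces are uniformly convex, then every finite subfamily of (2.1) is also of class $(S)_+$ when the other variables are fixed. To see this, treat its indices in order of decreasing depth. Once the coordinates of the children of $i$ converge strongly, we have $f_i(x^\alpha)\to f_i(x)$. Hence $\limsup\|x_i^\alpha-f_i(x)\|\leqslant\|x_i-f_i(x)\|$, and uniform convexity gives $x_i^\alpha\to x_i$.

## 4. Existence Results

The following lemma is a weighted ultrafilter form of the concentration argument in [9].

LEMMA 4.1. *Let $X$ have property $(U_p)$ with constant $c$. Let $\Phi:E_1\times\dots\times E_m\to X$ change by at most $\delta_k$ in norm when only its $k$th variable changes. Let $\mathcal U_k$ be an ultrafilter on $E_k$, and let*
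$$z=\lim_{t_1,\mathcal U_1}\cdots\lim_{t_m,\mathcal U_m}\Phi(t_1,\dots,t_m),$$
*with weak limits. Then, for all $U_k\in\mathcal U_k$,*
$$\operatorname{dist}\big(z,\Phi(U_1\times\dots\times U_m)\big)\leqslant c\Big(\sum_k\delta_k^p\Big)^{1/p}.$$

*Proof.* The limits exist because $\Phi$ is bounded and $X$ is reflexive. Let $\Phi_k(t_1,\dots,t_k)$ be the iterated limit in the last $m-k$ variables, so that $\Phi_0=z$ and $\Phi_m=\Phi$. For fixed $t_1,\dots,t_{k-1}$, the difference $\Phi_k-\Phi_{k-1}$ tends weakly to zero along $\mathcal U_k$. Its norm is at most $\delta_k$, by weak lower semicontinuity of the norm. Given $\varepsilon>0$, property $(U_p)$ lets us choose $t_k\in U_k$ successively so that
$$\|\Phi_k-z\|^p\leqslant\|\Phi_{k-1}-z\|^p+c^p\delta_k^p+\varepsilon.$$
Sum these inequalities and let $\varepsilon\to0$. □

THEOREM 4.1. *Let $1<p<\infty$ and let $A$ be a tree matrix. Assume that*

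(1) *every $X_i$ has property $(U_p)$;*

(2) *$G_{ij}<\infty$ for all $i,j$;*

(3) *for every $i$, the infimum of $\sum_{j\in\Pi}G_{ij}^p$ over the cuts $\Pi$ below $i$ is zero.*

*Then every* (SVEP) *of type $A$ is solvable.*

*Proof.* Let $f$ be as in Definition 2.1. Since $I$ is countable, (2) allows us to choose $\varepsilon_j>0$ with $\sum_jG_{ij}\varepsilon_j<\infty$ for all $i$. It suffices to find $x\in K$ with
$$\|x_i-f_i(x)\|\leqslant\varepsilon_i,\quad\forall i\in I. \tag{4.1}$$
Indeed, the iterates $x^n=f^n(x)$ then satisfy $\|x_i^{n+1}-x_i^n\|\leqslant(A^n\varepsilon)_i$. These bounds are summable in $n$, so $x^n$ converges to a fixed point of $f$.

*Step 1: Responses of subtrees.* Give the root an auxiliary parent $o^-$, with $K_{o^-}$ a single point and $a_{oo^-}=0$. Let $R_j\in[1,G_{jj}]$ be the total weight of the walks from $j$ to $j$ inside $I_j$, and put $\gamma_j=R_ja_{jj^-}$. Splitting a walk at its first return to $j$ gives
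$$\sum_{l\in\operatorname{ch}(j)}a_{jl}\gamma_l=1-1/R_j<1. \tag{4.2}$$
For a descending path $i=k_0,\dots,k_n=j$, we also have
$$\prod_{m<n}R_{k_m}a_{k_mk_{m+1}}\leqslant G_{ij}. \tag{4.3}$$
The left side is a sum of weights of concatenated walks from $i$ to $j$. These walks are distinct, since their pieces can be recovered from the last visits to $k_0,\dots,k_{n-1}$.

Let $\mathcal R_j$ be the set of $\gamma_j$-Lipschitz mappings $K_{j^-}\to K_j$. It contains the constant mappings. Given $\varphi_l\in\mathcal R_l$ for $l\in\operatorname{ch}(j)$ and $u\in K_{j^-}$, the equation
$$v=f_j\big(u,(\varphi_l(v))_{l\in\operatorname{ch}(j)}\big) \tag{4.4}$$
has a unique solution $v\in K_j$, by (4.2) and the contraction principle. Denote it by $\varphi_j(u)$. For a second set of data, (4.2) gives
$$\|\varphi_j(u)-\varphi_j'(u')\|\leqslant\gamma_j\|u-u'\|+R_j\sum_{l\in\operatorname{ch}(j)}a_{jl}\|\varphi_l-\varphi_l'\|_\infty. \tag{4.5}$$
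In particular, $\varphi_j\in\mathcal R_j$.

*Step 2: Choice of cuts.* Choose $\eta_j>0$ with $\sum_{j\in\operatorname{ch}(i)}a_{ij}\eta_j\leqslant\varepsilon_i$ for all $i$. Let $c_i$ be the constant of $X_i$ in $(U_p)$. By (3), there is a cut $\Pi_i$ below $i$ with
$$c_iD\Big(\sum_{j\in\Pi_i}G_{ij}^p\Big)^{1/p}<\eta_i. \tag{4.6}$$
Let $B_i$ be its block. Starting from $\varphi\in\prod_{j\in\Pi_i}\mathcal R_j$ and applying Step 1 upward, we obtain $\varphi_k\in\mathcal R_k$ for all $k\in B_i$. Write $\Phi_i(\varphi)=\varphi_i$. By (4.5) and (4.3), changing the $j$th coordinate of $\varphi$ changes $\Phi_i(\varphi)$ by at most $DG_{ij}$ in the supremum norm.

*Step 3: Elimination.* Let $S=(S_j)_{j\in I}$ with $S_j\subset\mathcal R_j$. Say that $\psi\in\mathcal R_i$ is *supported by $S$* if for each $u\in K_{i^-}$ there is $\varphi\in\prod_{j\in\Pi_i}S_j$ with
$$\|\psi(u)-\Phi_i(\varphi)(u)\|<\eta_i. \tag{4.7}$$
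For ordinals $\beta$, define recursively
$$S_i^\beta=\{\psi\in\mathcal R_i:\ \psi\text{ is supported by }S^\alpha\text{ for every }\alpha<\beta\}.$$
Then $S_i^0=\mathcal R_i$, and the sets decrease with $\beta$. We claim that they are never empty.

Suppose that $\beta>0$ and $S_j^\alpha\neq\emptyset$ for all $j$ and all $\alpha<\beta$. For each $j$, choose an ultrafilter $\mathcal U_j$ on $\mathcal R_j$ containing the chain $\{S_j^\alpha:\alpha<\beta\}$. Fix $i$ and an ordering of $\Pi_i$. Let $\psi(u)$ be the iterated weak limit of $\Phi_i(\varphi)(u)$ along the $\mathcal U_j$, $j\in\Pi_i$. Since $K_i$ is weakly closed and weak limits preserve Lipschitz bounds, $\psi\in\mathcal R_i$. For each $\alpha<\beta$, Lemma 4.1 with $U_j=S_j^\alpha$, together with (4.6), shows that $\psi$ is supported by $S^\alpha$. Thus $\psi\in S_i^\beta$, which proves the claim.

By cardinality, $S^{\beta+1}=S^\beta$ for some $\beta$. Put $S=S^\beta$. Then every $S_i$ is nonempty, and all its members are supported by $S$.

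*Step 4: Construction of $x$.* Choose $\psi_o\in S_o$ and start at $i=o$. Suppose that $x_{i^-}$ and $\psi_i\in S_i$ have been chosen. Take $\varphi\in\prod_{j\in\Pi_i}S_j$ satisfying (4.7) for $\psi=\psi_i$ and $u=x_{i^-}$. With the mappings $\varphi_k$ of Step 2, define $x_k=\varphi_k(x_{k^-})$ downward through $B_i$. For each $j\in\Pi_i$, put $\psi_j=\varphi_j$ and repeat the construction at $j$. The blocks used partition $I$, so this defines $x\in K$.

If $k$ lies in one of these blocks $B_i$, then (4.4) gives
$$x_k=f_k\big(x_{k^-},(\varphi_l(x_k))_{l\in\operatorname{ch}(k)}\big).$$
For a child $l\in B_i$ we have $\varphi_l(x_k)=x_l$. For a child $l\in\Pi_i$, inequality (4.7) at $l$ gives $\|\varphi_l(x_k)-x_l\|<\eta_l$. Hence $\|x_k-f_k(x)\|\leqslant\sum_{l\in\operatorname{ch}(k)}a_{kl}\eta_l\leqslant\varepsilon_k$, which is (4.1). □

COROLLARY 4.1. *Let the $X_i$ be Hilbert spaces, and let $A$ be a tree matrix with operator norm less than $1$ on $\ell_2(I)$. Then every* (SVEP) *of type $A$ is solvable.*

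*Proof.* The matrix $G$ is bounded on $\ell_2(I)$, so its rows are square summable. Apply Theorem 4.1, using as cuts the sets of descendants of $i$ at distance $n$. □

EXAMPLE 4.1. The Kakutani-type mapping $V(y)=(1-\|y\|,y_1,y_2,\dots)$ sends the unit ball of $\ell_2$ into itself and is $\sqrt2$-Lipschitz. No sequence in the ball satisfies $y^k=V(y^{k+1})$ for all $k\geqslant0$. Otherwise
$$y^k=(1-\|y^{k+1}\|,\ 1-\|y^{k+2}\|,\dots).$$
Then $y^0\in\ell_2$ forces $\|y^k\|\to1$, while $y^k$ is a tail of $y^0$ and so tends to zero.

On the rooted ternary tree, consider the variational inequalities on unit balls with
$$T_i(x)=x_i-V\Big(\frac13\sum_{j\in\operatorname{ch}(i)}x_j\Big).$$
Here $a_{ij}=\sqrt2/3$ for $j\in\operatorname{ch}(i)$, and $\|A\|=\sqrt{2/3}$. A solution therefore exists, although no solution is constant on every level.

The finite-dimensional approximations used in [3] can fail for this system. On $\operatorname{span}\{e_1,\dots,e_m\}$ it is solved by $x_i\equiv(e_1+\dots+e_m)/(1+\sqrt m)$. These points converge weakly to $0$, which is not a solution.

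## 5. Nonexistence Results

THEOREM 5.1. *Let $1<p<\infty$. Let $A$ be downward, with $w_j\to0$ as $|j|\to\infty$ and $\mu_p(A)>0$. Then there are nonempty closed convex subsets $K_i$ of the unit ball of $\ell_p$ and nonexpansive mappings $q_i:\sum_ja_{ij}K_j\to K_i$ such that the system*
$$x_i=q_i\Big(\sum_ja_{ij}x_j\Big),\quad i\in I, \tag{5.1}$$
*has no solution in $K$. In particular, $A$ is not solvable in $\ell_p$.*

*Proof.* Take $\theta$ from Lemma 2.1(ii). Where $\theta_i=0$, put $K_i=\{0\}$ and $q_i=0$. Discarding these vertices, we may assume that all $\theta_i$ are positive.

*Step 1: The sets.* Since $\theta_j\leqslant w_j^p\to0$ and the levels are finite, there are depths $0=n_0<n_1<\cdots$ such that
$$p(\theta_j/\theta_m)^{1-1/p}\leqslant2^{-k}\quad\text{whenever }|j|=n_k,\ |m|=n_{k-1}. \tag{5.2}$$
Let $M_k$ be the level of depth $n_k$, and put $M=\bigcup_kM_k$. We work in $\ell_p(M)$, with unit vectors $e_m$ and subspaces $Z_j=\ell_p(M\cap I_j)$.

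For $j\ne o$, let $j^*$ be the nearest strict ancestor of $j$ in $M$. Put $\kappa_j=\theta_{j^*}^{1-1/p}$ and
$$L_j=\{u+te_{j^*}:\ u\in Z_j,\ t\geqslant0,\ \|u\|^p+\kappa_jt\leqslant\theta_j\}.$$
Put $L_o=\{u\in Z_o:\|u\|^p\leqslant\theta_o\}$. These sets are closed and convex, and they contain $0$. Note that
$$0\leqslant\kappa_jt\leqslant\theta_{j^*}\quad\Longrightarrow\quad t^p\leqslant\kappa_jt. \tag{5.3}$$
Consequently, $\|z\|^p\leqslant\theta_j\leqslant w_j^p$ on $L_j$.

*Step 2: The mappings.* All children $j$ of a vertex $i$ have the same $j^*$ and $\kappa_j$, and their spaces $Z_j$ are disjointly supported. Thus every $s\in\sum_{j\in\operatorname{ch}(i)}L_j$ has the form $u+te_{j^*}$ with $\|u\|^p+\kappa_jt\leqslant\theta_i$. If $i\notin M$, this means that $s\in L_i$. If $i\in M$, then $j^*=i$, so $s\in Z_i$, and $\|s\|^p\leqslant\theta_i$ by (5.3).

Define $h_i(s)=s$ if $i\notin M$ or $i=o$. For $i\in M_k$ with $k\geqslant1$, define
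$$h_i(s)=\lambda_k\big(s+\kappa_i^{-1}(\theta_i-\|s\|^p)e_{i^*}\big),\qquad\lambda_k=(1+2^{-k})^{-1}.$$
The vector in parentheses belongs to $L_i$, and hence so does $h_i(s)$. By (5.2), the function $\kappa_i^{-1}\|s\|^p$ is $2^{-k}$-Lipschitz on the ball $\|s\|^p\leqslant\theta_i$. Every $h_i$ is therefore nonexpansive. Put $K_i=L_i/w_i$ and $q_i(y)=h_i(w_iy)/w_i$.

*Step 3: There is no solution.* Suppose that $x$ solves (5.1). Put $z_i=w_ix_i$ and $s_i=\sum_{j\in\operatorname{ch}(i)}z_j$, so that $z_i=h_i(s_i)$. For $m\in M_k$, let $l$ range over $M_{k+1}\cap I_m$. Then $s_m=\sum_lz_l$ and $\theta_m=\sum_l\theta_l$. With $\sigma_m=\sum_l\|s_l\|^p\leqslant\theta_m$, this gives
$$s_m=\lambda_{k+1}\Big(\sum_ls_l+\theta_m^{1/p}(1-\sigma_m/\theta_m)e_m\Big). \tag{5.4}$$

Let $N_k=\sum_{m\in M_k}\|s_m\|^p$. By (5.4), the restriction of $s_o$ to $M_k\cup M_{k+1}\cup\cdots$ equals $\lambda_1\cdots\lambda_k\sum_{m\in M_k}s_m$, and the summands have disjoint supports. Since $s_o\in\ell_p(M)$ and $\prod_k\lambda_k>0$, we obtain $N_k\to0$. On the other hand, (5.4) and Bernoulli's inequality give
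$$N_k\geqslant\lambda_{k+1}^p\sum_{m\in M_k}\theta_m(1-\sigma_m/\theta_m)^p\geqslant\lambda_{k+1}^p(\theta_o-pN_{k+1}).$$
Letting $k\to\infty$ yields $\theta_o\leqslant0$, a contradiction. □

By Remark 3.1, the corresponding system (2.1) satisfies every hypothesis of [3, Corollary 4.1] except the $(S)_+$-condition, and all its finite subfamilies satisfy that condition.

For downward matrices, $G$ is finite. Theorems 4.1 and 5.1 and Lemma 2.1(i) therefore give the following exact criterion.

COROLLARY 5.1. *Let $X$ have exponent $p$, and let $A$ be downward with $w_j\to0$ as $|j|\to\infty$. Then $A$ is solvable in $X$ if and only if $\mu_p(A)=0$.*

*Remark 5.1.* Suppose that the tree is infinite and all nonzero entries of $A$ equal $a<1$. The branching number of [11] is $\operatorname{br}(I)=\sup\{\lambda:\inf_\Pi\sum_{j\in\Pi}\lambda^{-|j|}>0\}$. Thus $A$ is solvable in $X$ if $a^p\operatorname{br}(I)<1$, and is not if $a^p\operatorname{br}(I)>1$. On the $b$-ary tree, every cut below $o$ satisfies $\sum_{j\in\Pi} b^{-|j|}=1$, so $A$ is solvable exactly when $ba^p<1$.

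We next allow interaction in both directions.

THEOREM 5.2. *Let $X$ have exponent $p$. Let $A$ be $a$ times the adjacency matrix of the $(b+1)$-regular tree, where $b\geqslant2$. Put $s=\min\{p,2\}$ and $a_p=(b^{1/s}+b^{1-1/s})^{-1}$. Then $A$ is solvable in $X$ if $a<a_p$, and is not solvable in $X$ if $a>a_p$.*

*Proof.* Suppose that $a<a_p$. Choose $0<t<b^{-1/s}$ with $\rho=a(t^{-1}+bt)<1$. For fixed $j$, the vector $v_i=t^{\operatorname{dist}(i,j)}$ satisfies $Av\leqslant\rho v$. Hence $G_{ij}\leqslant t^{\operatorname{dist}(i,j)}/(1-\rho)$. Since $bt^p<1$, Theorem 4.1 applies.

Now suppose that $a>a_p$. We shall reproduce (5.1) on widely spaced levels, using the vertices between them as linear relays.

*Step 1: Parameters.* For $a'>0$, define $P_0=0$, $P_1=1$ and $P_{d+1}=P_d/a'-bP_{d-1}$. We claim that there are $a'\leqslant a$ and $n\geqslant2$ with
$$P_1,\dots,P_n>0,\qquad b^{-n/p}P_n\leqslant a. \tag{5.5}$$
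If $p<2$, choose $t\in(b^{-1/p},b^{-1/2})$ with $a'=(t^{-1}+bt)^{-1}\leqslant a$. Then
$$P_d=\frac{t^{-d}-(bt)^d}{t^{-1}-bt},$$
and (5.5) holds for large $n$. If $p\geqslant2$, fix $n\geqslant3$ with $2a\sqrt b\cos(\pi/n)\geqslant1$. For $0<\tau<\pi/n$, put $a'=(2\sqrt b\cos\tau)^{-1}\leqslant a$. Then
$$P_d=b^{(d-1)/2}\,\frac{\sin d\tau}{\sin\tau},$$
and (5.5) holds for $\tau$ close to $\pi/n$.

*Step 2: Relays.* Take a rooted $b$-ary subtree, and put $K_i=\{0\}$ and $f_i=0$ outside it. Call its vertices of depth divisible by $n$ *main*. They form a $b^n$-ary tree. Apply Theorem 5.1 to this tree with constant weight $b^{-n/p}$, for which $\mu_p=1$. This gives sets $K_i\subset\ell_p\subset X$ and mappings $q_i$ at the main vertices.

Fix a main vertex $i$. Let $Q$ be the set of its descendants at distances $1,\dots,n-1$, and let $N$ be the set of those at distance $n$. Let $E$ and $E'$ be $a'$ times the adjacency matrix, restricted to $Q\times Q$ and $Q\times N$ respectively.

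The positive vector $v$ with value $b^{-d}P_d$ at distance $d$ satisfies $Ev\leqslant v$, with strict inequality at distance $n-1$. Every component of $Q$ contains a vertex at that distance. By the Perron–Frobenius theorem, $E$ has spectral radius less than $1$. Hence $H=\sum_{m\geqslant0}E^mE'$ is finite and nonnegative, and $H=EH+E'$.

For $j\in N$, let $\sigma_d$ be the sum of $H_{kj}$ over the vertices $k\in Q$ at distance $d$. With $\sigma_0=0$ and $\sigma_n=1$, we have $\sigma_d=a'(b\sigma_{d-1}+\sigma_{d+1})$ for $0<d<n$. Thus $\sigma_d=P_d\sigma_1$, and
$$P_n\sum_{k\in\operatorname{ch}(i)}H_{kj}=1. \tag{5.6}$$

*Step 3: The system.* For $k\in Q$, put $K_k=\sum_{j\in N}H_{kj}K_j$. These sets are convex and weakly compact, with bounds independent of $i$. Define
$$f_k(x)=\sum_{l\in Q}E_{kl}x_l+\sum_{j\in N}E'_{kj}x_j,\qquad f_i(x)=q_i\Big(b^{-n/p}P_n\sum_{k\in\operatorname{ch}(i)}x_k\Big).$$
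By convexity, the identity $H=EH+E'$ shows that $f_k(x)\in K_k$, and (5.6) shows that the argument of $q_i$ lies in its domain. By (5.5), $f$ is $A$-Lipschitz.

At a fixed point we would have $x_k=\sum_{j\in N}H_{kj}x_j$ for $k\in Q$. Then (5.6) gives $x_i=q_i(b^{-n/p}\sum_{j\in N}x_j)$ at every main vertex, contrary to Theorem 5.1. □

*Remark 5.2.* The reflexive space $\big(\sum_n\oplus\,\ell_{1+1/n}\big)_{\ell_2}$ contains the counterexamples for exponents arbitrarily close to $1$. By Proposition 3.1, its thresholds in the settings of Remark 5.1 and Theorem 5.2 are $1/\operatorname{br}(I)$ and $1/(b+1)$, the same as those of the $(S)_+$-condition. We do not decide solvability in this space at a threshold where (C) fails, nor the case $a=a_p$ of Theorem 5.2.

Finally, the tree structure cannot be omitted from the existence results.

EXAMPLE 5.1. Let $I$ consist of layers of sizes $4^k$, $k\geqslant0$, and let each $K_i$ be the unit ball of $\ell_2$. For $i$ in layer $k$, let $f_i(x)$ be the image under $V$ of the average of $x$ over layer $k+1$. Then $a_{ij}=\sqrt2\cdot4^{-k-1}$ between these layers, and $A$ has norm $1/\sqrt2$ on $\ell_2(I)$. Every fixed point would be constant on each layer, so none exists by Example 4.1. Thus Corollary 4.1 fails for general interaction matrices.
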